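# ON THE GITTINS INDEX FOR BANDITS THAT ARRIVE AT ARBITRARY TIMES

Claude

*Autonomous unpublished manuscript*

This paper extends the Gittins index theorem to independent bandits that become available at arbitrary times, fixed independently of the outcomes of play. Rewards are nonnegative, bounded and discounted by β. If the last bandit arrives at epoch T, then the optimal value is at most 1 + (1 − β)T times that of the Gittins index policy. This factor is best possible for every β and T, and T = 0 gives the classical theorem. For stationary arrival streams, with no independence assumed between epochs, the best possible factor is 1 + β. The method also shows that the Gittins policy is within a factor 1.466 of optimal for expected weighted completion time, when jobs with integer release dates and independent, bounded, integer processing times are scheduled preemptively on one machine.

*Key words and phrases.* Multiarmed bandit problem, Gittins index, arrivals, competitive ratio, stochastic scheduling.

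## 1. The multiarmed bandit problem with arrivals

The projects that compete for a resource are seldom all present at the outset. New treatments join a clinical trial, and new jobs reach a machine that is already busy. We ask how much of the Gittins index theorem survives when nothing is assumed about the pattern of arrivals.

At each epoch $t=0,1,\dots$, a gambler plays one of the bandits that have arrived. Bandit $j$ arrives at epoch $r_j\ge0$, and finitely many arrive at each epoch. A play yields a reward and moves the chosen bandit one step along its own Markov process, while the others stay where they are. The bandits are independent, and their rewards are nonnegative with a common upper bound. A bandit that never pays is present from epoch 0, so the gambler may idle. If $R_t$ is the reward at epoch $t$ and $0<\beta<1$, the value of a policy $\pi$ is

$$V_\pi=E_\pi\sum_{t=0}^\infty\beta^tR_t .$$

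The list of arrivals, including their epochs, laws and initial states, is arbitrary but fixed. A policy may know the whole list, though not the outcomes of plays yet to be made. Let $V^*=\sup_\pi V_\pi$.

Following Weber (1992), we work with the *fair charge* of a bandit in state $x$,

$$\gamma(x)=\sup_{\tau\ge1}\frac{E_x\sum_{k<\tau}\beta^kR_k}{E_x\sum_{k<\tau}\beta^k},$$

where the bandit is played by itself and $\tau$ is a stopping time. The Gittins index is $\gamma(x)/(1-\beta)$. A *Gittins policy* $G$ always plays an available bandit of greatest fair charge, with any rule for ties. It needs no information about future arrivals.

Gittins and Jones (1974) proved that $V_G=V^*$ when every $r_j$ is 0. This is Theorem 1 of Weber (1992). To state our extension, put

$$T=\sup_j r_j\le\infty,\qquad V_G(t)=E_G\sum_{u\ge t}\beta^uR_u .$$

**THEOREM 1.** *For every list of arrivals and every Gittins policy,*

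$$V^*-V_G\le(1-\beta)\sum_{t=1}^{T}V_G(t). \tag{1}$$

*In particular, if $T<\infty$, then*

$$V^*\le\big(1+(1-\beta)T\big)V_G . \tag{2}$$

*For every $\beta$ and every finite $T$, the factor in (2) is best possible, however ties are broken.*

We prove the inequalities in Section 2 and the last assertion in Section 3. Section 4 describes earlier work. Sections 5–8 treat losses, stationary arrivals, undiscounted scheduling and branching bandits.

## 2. Performance of the Gittins index policy

Write $\langle k\rangle=1+\beta+\dots+\beta^{k-1}$, with $\langle0\rangle=0$, $\langle\infty\rangle=1/(1-\beta)$ and $\beta^\infty=0$. Imagine that each bandit's trajectory is drawn in advance and uncovered as the bandit is played.

For $c\ge0$, a *$c$-play* is a play made in a state whose fair charge exceeds $c$. The *$c$-run* from a position in a trajectory is the number of consecutive $c$-plays starting there. It may be 0 or $\infty$, and it is nonincreasing in $c$. We also use the word run for the plays themselves.

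We need one known fact, which concerns a single bandit. Let $v(x)$ be the value of playing it forever from state $x$, and let $S_x(c)$ be its $c$-run from $x$. Weber (1992, Section 2) shows that the gambler breaks even if each play is charged the least fair charge seen so far. That is,

$$v(x)=E_x\sum_{k\ge0}\beta^k\min_{i\le k}\gamma(x_i)=\int_0^\infty E\langle S_x(c)\rangle\,dc. \tag{3}$$

Now fix any policy. Let $g_t$ be the fair charge of the bandit played at $t$. Let $\mathcal F_t$ be the history up to and including that choice, but not its outcome. For $c\ge g_t$, let $X_t(c)$ be the $c$-run of this bandit starting just after the play. For $c<g_t$, put $X_t(c)=0$. Thus $X_t(c)$ is the length of the new run that the play opens at level $c$. Define

$$y_t(c)=\mathbf 1\{g_t>c\}-\beta\langle X_t(c)\rangle .$$

If $x'$ is the state following $x$, then $\langle S_x(c)\rangle$ equals $1+\beta\langle S_{x'}(c)\rangle$ for $c<\gamma(x)$, and 0 otherwise. The mean reward in state $x$ is $v(x)-\beta Ev(x')$. So (3) gives

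$$E(R_t\mid\mathcal F_t)=\int_0^\infty E\big(y_t(c)\mid\mathcal F_t\big)\,dc. \tag{4}$$

Since rewards are nonnegative, it follows that

$$\beta\int_{g_t}^\infty E\big(\langle X_t(c)\rangle\mid\mathcal F_t\big)\,dc\le g_t . \tag{5}$$

The integrands are bounded and vanish when $c$ exceeds the bound on rewards. Discounted sums, integrals and expectations may therefore be interchanged.

We compare the gambler with a family of queues. Let $F_j(c)$ be the initial $c$-run of bandit $j$. Consider a queue that starts at epoch $t$ with $k$ units of work, and receives $F_j(c)$ more units at epoch $r_j$ for each $j$ with $r_j\ge t$. It serves one unit in every epoch at which it has work. Let $P_t(c;k)$ be the sum of $\beta^u$ over its busy epochs $u$.

**REMARK 1.** By every epoch, the queue has served at least as many units as any other schedule of the same work could have served. Hence no schedule has a greater discounted sum of service epochs. One possible schedule serves the first $k$ units and then copies, with delay $k$, the queue that started without them. Thus

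$$P_t(c;k)\ge\beta^t\langle k\rangle+\beta^kP_t(c;0). \tag{6}$$

**REMARK 2.** Under $G$, let $W_t(c)$ be the sum of the $c$-runs, from their positions at epoch $t$, of the bandits with $r_j<t$. The total $W_t(c)+\sum_{j:r_j=t}F_j(c)$ is positive exactly when $g_t>c$. In that case $W_{t+1}(c)$ is this total minus one. Otherwise $W_{t+1}(c)=X_t(c)$.

Define the nonrandom quantities

$$p_t(c)=EP_t(c;0),\qquad U=\int_0^\infty p_0(c)\,dc,\qquad M_t=\sup_{a\ge0}\int_a^{a/\beta}p_t(c)\,dc .$$

The function $p_t$ is nonincreasing. The number $M_t$ depends only on the arrivals at or after $t$. The first lemma shows that it bounds the harm these arrivals can do at one decision. The second shows that arrivals able to do much harm also guarantee $G$ a large reward.

**LEMMA 1.** $\displaystyle V^*\le U\le V_G+\sum_{t\ge1}M_t$.

**PROOF.** Fix $c$ and any policy. Each $c$-play belongs either to an initial run or to exactly one of the runs $X_s(c)$. Plays of the latter run occur at distinct epochs after $s$, so their discount factors sum to at most $\beta^{s+1}\langle X_s(c)\rangle$. By Remark 1, those of the initial runs sum to at most $P_0(c;0)$. Therefore $\sum_t\beta^ty_t(c)\le P_0(c;0)$, and (4) gives $V_\pi\le U$.

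Now follow $G$, put $K_t=P_t(c;W_t(c))$, and use Remark 2. If $g_t>c$, then $K_t=\beta^t+K_{t+1}$. If $g_t\le c$, then $K_t=P_{t+1}(c;0)$ and $K_{t+1}=P_{t+1}(c;X_t(c))$. By (6), in both cases

$$K_t-K_{t+1}\le\beta^ty_t(c)+\big(1-\beta^{X_t(c)}\big)P_{t+1}(c;0).$$

Here $K_0=P_0(c;0)$ and $K_t\to0$. Also, $P_{t+1}(c;0)$ depends only on the trajectories of bandits arriving after $t$, so it is independent of $X_t(c)$. Summing on $t$, taking expectations and integrating over $c$, we obtain

$$U-V_G\le\sum_{t\ge0}E\int_{g_t}^\infty\xi_t(c)\,p_{t+1}(c)\,dc,
\qquad \xi_t(c)=E\big(1-\beta^{X_t(c)}\mid\mathcal F_t\big).$$

The function $\xi_t$ takes values in $[0,1]$, and by (5) its integral is at most $g_t/\beta-g_t$. Since $p_{t+1}$ is nonnegative and nonincreasing, the integral in the display is greatest when $\xi_t$ is the indicator of $[g_t,g_t/\beta]$. It is therefore at most $M_{t+1}$. □

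**LEMMA 2.** *For every $t\ge0$, $M_t\le(1-\beta)V_G(t)$.*

**PROOF.** Follow $G$. If $X_s(c)=k>0$, Remark 2 shows that the $k$ epochs following $s$ are all occupied by $c$-plays. These blocks are disjoint for different $s$, because the play at such an $s$ is not a $c$-play. Hence

$$\sum_{u\ge t}\beta^uy_u(c)\ge0\qquad\text{for every }c.$$

Fix $a\ge0$ and put $b=a/\beta$. Summing (4) and discarding the levels above $b$ gives

$$V_G(t)\ge E\sum_{u\ge t}\beta^uI_u,\qquad I_u=\int_0^bE\big(y_u(c)\mid\mathcal F_u\big)\,dc .$$

If $g_u\le a$, then $I_u\ge0$ by (5). If $g_u\ge b$, then $I_u=b=(b-a)/(1-\beta)$. If $a<g_u<b$, then $\langle X_u(c)\rangle\le1/(1-\beta)$ gives

$$I_u\ge g_u-\frac{\beta(b-g_u)}{1-\beta}=\frac{g_u-a}{1-\beta}.$$

In all three cases $(1-\beta)I_u\ge\int_a^b\mathbf 1\{g_u>c\}\,dc$. Thus

$$(1-\beta)V_G(t)\ge\int_a^bE\sum_{u\ge t}\beta^u\mathbf 1\{g_u>c\}\,dc. \tag{7}$$

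Suppose the queue defining $P_t(c;0)$ is busy at $u$. By Remark 1, the gambler cannot have finished before $u$ all the initial $c$-runs of the bandits with $t\le r_j\le u$. One of these bandits therefore has fair charge above $c$, and so $g_u>c$. It follows that the integrand in (7) is at least $p_t(c)$. Now take the supremum over $a$. □

**PROOF OF (1) AND (2).** We have $M_t=0$ for $t>T$, so the two lemmas give (1). Since $V_G(t)\le V_G$, (2) follows. □

## 3. The worst case

Two kinds of deterministic bandit suffice. A *dormant bandit of length $d$* pays 0 on its first $d$ plays and 1 on every later play. Its fair charge is $\beta^d$. A *coupon of size $a$* pays $a$ on its first play and nothing afterwards. Its fair charge is $a$.

Fix $0<\theta<1$. Let a dormant bandit of length $T$ arrive at epoch 0, and one of length 0 at epoch $T$. At each $t<T$, let a coupon of size $\theta\beta^{T-t}$ arrive.

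Before $T$, every Gittins policy plays the first dormant bandit, since its fair charge $\beta^{T-t}$ exceeds that of every available coupon. Hence $V_G=\beta^T/(1-\beta)$. A gambler who takes each coupon as it arrives, and then plays the last bandit forever, obtains $\theta T\beta^T+\beta^T/(1-\beta)$. Thus

$$V^*/V_G\ge1+\theta(1-\beta)T.$$

Letting $\theta\uparrow1$ completes the proof of Theorem 1. □

## 4. Connection to earlier work

The known index theorems with arrivals rely on homogeneity in time. Whittle (1981) treats independent, identically distributed arrivals, and Weiss (1988) treats branching bandits; see also Varaiya, Walrand and Buyukkoc (1985). In these models the optimal index depends on the law of the arrivals. Lai and Ying (1988) show, under stability assumptions, that such an open problem is asymptotically equivalent to a closed one as $\beta\to1$.

For undiscounted queues with renewal arrivals, Hong and Scully (2024) give additive bounds on the excess mean queue length of the Gittins policy. For jobs with arbitrary release dates, Megow and Vredeveld (2014) obtain a factor 2 for expected weighted completion time. We know of no earlier counterpart of (1) or (2) for general discounted bandits.

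Several ingredients of our proof are borrowed. The inequality $V^*\le U$ is Weber's bound by prevailing charges, written one level at a time and allowing for arrivals. Integration over levels goes back to Whittle (1980), and is closely related to the conservation laws of Bertsimas and Niño-Mora (1996). In queueing language, $W_t(c)$ is the relevant work and the $X_t(c)$ are the recyclings used by Scully, Grosof and Harchol-Balter (2020). Our examples adapt Megow's construction for deterministic scheduling, in which short jobs arrive with indices tracking that of a long job; see Jamalabadi and Schwiegelshohn (2023) for an account.

The new step is the use of the same quantity $M_t$ as an upper bound on harm and a lower bound on reward.

## 5. Bounds on the loss

Section 3 shows that no fixed fraction of $V^*$ is guaranteed to $G$ for all $T$. There is, however, a constant bound in terms of losses. Suppose there are finitely many bandits, and let $v_j$ be the value of bandit $j$ played alone from epoch 0. Put

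$$A=\sum_j(1-\beta^{r_j})v_j,\qquad D_\pi=\sum_j\beta^{r_j}v_j-V_\pi,\qquad L_\pi=A+D_\pi .$$

Thus $A$ is the value lost through late arrival, $D_\pi$ is the value lost through competition between bandits, and $L_\pi=\sum_jv_j-V_\pi$ is the total loss. Define $D^*$ and $L^*$ in the same way from $V^*$.

**THEOREM 2.** *With finitely many bandits, for every $\lambda\ge0$,*

$$(1+\lambda)D_G\le e^\lambda D^*+A. \tag{8}$$

*Consequently $L_G\le1.466\,L^*$. No constant below $1+1/e\approx1.368$ can replace $1.466$ for all $\beta$ and all lists of arrivals.*

The choice $\lambda=0$ gives $V^*-V_G\le A$, which again contains the classical theorem. When $D^*>0$, the best choice of $\lambda$ gives $D_G\log(D_G/D^*)\le A$.

**PROOF.** Number the bandits in order of arrival. In the queue defining $P_0(c;0)$, let $Q_j(c)$ be the work that bandit $j$ finds, including that of lower-numbered bandits arriving with it. Serving in order of arrival shows that

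$$P_0(c;0)=\sum_j\beta^{r_j+Q_j(c)}\langle F_j(c)\rangle .$$

Now follow $G$, and form a second queue by adding $X_s(c)$ units at each epoch $s+1$, ahead of that epoch's arrivals. By Remark 2, this queue is busy exactly when $g_t>c$, and every nonzero added batch finds it empty. Let $Q'_j(c)$ be the work that bandit $j$ finds in it. Serving in order of arrival and subtracting the added batches gives

$$\sum_t\beta^ty_t(c)=\sum_j\beta^{r_j+Q'_j(c)}\langle F_j(c)\rangle .$$

The quantity $Q'_j(c)$ is the sum of the $c$-runs of the bandits $i<j$ at epoch $r_j$, so it is nonincreasing in $c$. Comparing the inputs of the two queues,

$$Q_j(c)\le Q'_j(c)\le Q_j(c)+\sum_{s<r_j}X_s(c). \tag{9}$$

Put

$$w_j(c)=E\langle F_j(c)\rangle,\qquad f_j(c)=\beta^{r_j}E\big(1-\beta^{Q'_j(c)}\big),\qquad q_j(c)=\beta^{r_j}E\big(1-\beta^{Q_j(c)}\big).$$

By (3), $\int w_j=v_j$. Since $F_j(c)$ is independent of $Q_j(c)$ and $Q_j'(c)$, equation (4) and Lemma 1 give

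$$D_G=\sum_j\int_0^\infty w_jf_j\,dc,\qquad D^*\ge\sum_j\int_0^\infty w_jq_j\,dc. \tag{10}$$

By (9), $0\le f_j-q_j\le(1-\beta)\beta^{r_j}\sum_{s<r_j}E\langle X_s(c)\rangle$. Since $X_s(c)=0$ for $c<g_s$, (5) implies $\int_0^\infty E\langle X_s(c)\rangle\,dc/c\le1/\beta$. (The event $g_s=0$ contributes nothing, again by (5).) Therefore

$$\int_0^\infty\frac{f_j-q_j}{c}\,dc\le(1-\beta)r_j\beta^{r_j-1}\le1-\beta^{r_j}. \tag{11}$$

Fix $b>0$, and on $(0,b)$ put $h(c)=1+\lambda-\min(b/c,e^\lambda)$. Because $q_j$ and $f_j-q_j$ are nonnegative,

$$(1+\lambda)f_j-e^\lambda q_j\le hf_j+\frac bc(f_j-q_j).$$

The function $h$ is nondecreasing with $\int_0^bh=0$, while $f_j$ is nonincreasing. Hence $\int_0^bhf_j\le0$, and (11) yields

$$\int_0^b\big((1+\lambda)f_j-e^\lambda q_j\big)\,dc\le b(1-\beta^{r_j}).$$

As $w_j$ is nonincreasing, it is a nonnegative mixture of indicators of intervals $(0,b)$. Thus

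$$\int_0^\infty w_j\big((1+\lambda)f_j-e^\lambda q_j\big)\,dc\le(1-\beta^{r_j})v_j .$$

Summing on $j$ and using (10) proves (8).

Take $\lambda$ to be the positive root of $e^\lambda=2+\lambda$, which exceeds $1.146$. Adding $(1+\lambda)A$ to both sides of (8) gives

$$L_G\le\frac{2+\lambda}{1+\lambda}\,L^*\le1.466\,L^* .$$

For the last assertion, fix integers $0<T<N$ and $m\ge1$, and let $0<\theta<1$. At epoch 0 a bandit arrives that pays 1 on its $N$th play and otherwise pays nothing. Its fair charge after $t<N$ plays is $a_t=\beta^{N-t-1}/\langle N-t\rangle$. This increases in $t$ and tends to $1/(N-t)$ as $\beta\uparrow1$. At each $t<T$ a coupon of size $\theta a_t$ arrives. At $T$ a bandit arrives that pays $\theta a_T$ on each of its first $m$ plays and nothing afterwards.

The Gittins policy exhausts the first bandit, then the last, and then the coupons. Let $\pi$ take the coupons, then the last bandit, and then the first. As $\beta\uparrow1$, the loss divided by $1-\beta$ tends to the sum of the rewards, each multiplied by its delay relative to uninterrupted play from epoch 0. With $\kappa=N/(N-T)$, the limits for $G$ and $\pi$ are respectively

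$$m\theta\Big(\kappa+\sum_{t<T}\frac1{N-t}\Big)+O(1)\qquad\text{and}\qquad m\big(\theta(\kappa-1)+1\big)+O(1),$$

where the $O(1)$ terms do not depend on $m$. Let $m\to\infty$, then $\theta\uparrow1$, and then $N\to\infty$ with $\kappa\to e$. The ratio tends to $1+1/e$. □

## 6. The stationary scenario

Suppose arrivals never cease. Let $B_t$ be the finite batch of bandits arriving at $t$, described by their laws and initial states, with rewards under a common bound. Assume that $(B_t)_{t\ge0}$ is a strictly stationary random sequence. It may be periodic with a random phase, Markov modulated or long-range dependent.

Any further finite collection of bandits may be present at epoch 0. Given the list of arrivals, the bandits evolve as in Section 1. We write $\overline V_G$ and $\overline V{}^*$ for the averages of $V_G$ and $V^*$ over the list. The second is the value to a gambler who foresees every arrival.

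**THEOREM 3.** *For stationary arrivals,*

$$\overline V{}^*\le(1+\beta)\overline V_G .$$

*For every $\beta$ the factor is best possible, even among ergodic streams and however ties are broken.*

**PROOF.** Condition on the list. There is a single function $\mu$ such that $M_t=\beta^t\mu(B_t,B_{t+1},\dots)$ for all $t\ge1$. Additional initial bandits can only increase $M_0$, so Lemma 2 gives

$$\mu(B_0,B_1,\dots)\le M_0\le(1-\beta)V_G .$$

By stationarity, $EM_t\le\beta^t(1-\beta)\overline V_G$. Summing over $t\ge1$ in Lemma 1 gives $\overline V{}^*-\overline V_G\le\beta\overline V_G$.

To see that the factor is best possible, fix $0<\theta<1$. Let $d$ be uniform on $\{0,\dots,N-1\}$, and let $d_t$ be the residue of $d-t$ modulo $N$. Let $B_t$ consist of a dormant bandit of length $d_t$ and a coupon of size $\theta\beta^{d_t}$. This stream is stationary and ergodic.

At each $t<d$, the newest dormant bandit has a greater fair charge than every available coupon, and no dormant bandit can yet pay. So, given $d$, we have $V_G\le\beta^d/(1-\beta)$. Taking the first $d$ coupons, and then the dormant bandit that arrives at $d$, gives $\theta d\beta^d+\beta^d/(1-\beta)$. Hence

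$$\frac{\overline V{}^*}{\overline V_G}\ge1+\theta(1-\beta)\frac{\sum_{d<N}d\beta^d}{\sum_{d<N}\beta^d}.$$

The right side tends to $1+\theta\beta$ as $N\to\infty$. Let $\theta\uparrow1$. □

## 7. The undiscounted scenario

Consider finitely many jobs on one machine, with preemption allowed at integer times. Job $j$ has an integer release date $r_j\ge0$ and a weight $\omega_j>0$. Processing times are independent, bounded, positive integers with known distributions. The aim is to minimize $E\sum_j\omega_jC_j$, where $C_j$ is the completion time. The Gittins policy serves an available unfinished job with the greatest value of

$$\omega_j\max_{k\ge1}\frac{P(Z_j\le k)}{E\min(Z_j,k)},$$

where $Z_j$ is the remaining processing time, given the service received so far.

**THEOREM 4.** *In this model, the expected weighted completion time of any Gittins policy is at most $1.466$ times that of any nonanticipating policy, even one that knows all release dates, weights and distributions in advance.*

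**PROOF.** Regard job $j$ as a bandit paying $\omega_j$ on the play that completes it. Set $\beta=1$, so that $\langle k\rangle=k$ and the displayed index is the fair charge. Only finitely many states and stopping rules matter. Hence (3), and with it (4) and (5), persists in the limit $\beta\uparrow1$. For a policy of finite expected cost,

$$E\sum_j\omega_jC_j=\int_0^\infty E\sum_t(t+1)y_t(c)\,dc .$$

Interchanges are justified because only a bounded number of terms are nonzero, and each has $t<\max_jC_j$.

A run $X_s(c)=k$, together with the term $-(s+1)k$ that accompanies its opening, contributes at least $k(k+1)/2$ to the inner sum. By the first sentence of Remark 1, the initial runs contribute at least

$$\sum_j\Big(F_j(c)\big(r_j+Q_j(c)\big)+\tfrac12F_j(c)\big(F_j(c)+1\big)\Big).$$

Under $G$, serving the second queue of Section 5 in order of arrival shows that the inner sum equals the total of these lower bounds, with $Q'_j$ in place of $Q_j$.

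Let $H$ be the integral over $c$ of the expected sum of $k(k+1)/2$ over the lengths $k$ of all maximal $c$-runs in the trajectories. Every job is completed, so $H$ enters in the same way for all policies. Redefine

$$w_j=EF_j,\qquad f_j=EQ'_j,\qquad q_j=EQ_j,\qquad A=\sum_j\omega_jr_j,$$

and note that $\int w_j=\omega_j$. The cost of $G$ is $H+A+\sum_j\int w_jf_j$, and every policy costs at least $H+A+\sum_j\int w_jq_j$.

By (5) and (9), $\int(f_j-q_j)\,dc/c\le r_j$. The argument following (11) now gives

$$(1+\lambda)\sum_j\int w_jf_j\le e^\lambda\sum_j\int w_jq_j+A .$$

Choose $e^\lambda=2+\lambda$ as before, and use $H\ge0$. □

The factor 2 of Megow and Vredeveld (2014) is for a policy built from Gittins indices, and holds on any number of identical machines. Theorem 4 lowers it for one machine. With deterministic processing times, the Gittins policy is the weighted shortest remaining processing time rule, for which Jamalabadi and Schwiegelshohn (2023) give the tight ratio $1.2259$.

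## 8. Branching bandits

Arbitrary arrivals can be combined with arrivals generated by play. Suppose there are finitely many types. Playing a bandit of type $x$ takes one epoch, yields a bounded nonnegative reward of mean $\bar R(x)$, and replaces the bandit by a random finite family. The law of the outcome depends only on $x$. We assume that some bandit is always available. Independent, identically distributed arrivals fit this model if each epoch's newcomers are counted as offspring of the bandit played. In addition, *outside* bandits arrive at epochs $r_j$, as before.

**THEOREM 5.** *In this model, let $G$ play a bandit of greatest fair charge, computed with allowance for its descendants. Then the upper bounds of Theorems 1–3 hold, with their hypotheses applied to the outside arrivals, and with $v_j$ the optimal value of bandit $j$ and its descendants alone, idling being allowed.*

**PROOF.** Draw each family tree in advance. Given a function $\gamma$ on types, define the $c$-run of a bandit to consist of the members of its tree that, together with all their ancestors in that tree, have $\gamma>c$. Let $X^x(c)$ be the sum of the $c$-runs of the offspring of a bandit of type $x$.

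We construct $\gamma$ by lowering $c$ from $\max_x\bar R(x)$ to 0. Set $\gamma(x)=c$ when

$$c-\bar R(x)-\beta\int_c^\infty E\langle X^x(c')\rangle\,dc'$$

first equals zero. The integral involves only types that have already received values above $c$. The expression is continuous, nonnegative at the start and nonpositive at $c=0$, so every type receives a value. Define $X_t(c)$, for $c\ge g_t$, from the offspring of the bandit played at $t$. Then (4) and (5) hold by construction.

A $c$-play reduces the total of the available $c$-runs by one, so Remark 2 holds. Every $c$-play belongs either to the initial run of an outside bandit or to the run opened by its nearest ancestor with $\gamma\le c$. An unfinished run that has been opened always has an available member. Trees of distinct outside bandits are independent. These are the properties used in Lemmas 1 and 2, so both lemmas hold, and with them the upper bounds of Theorems 1 and 3.

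With no outside arrivals after epoch 0, Lemma 1 gives $V^*=U$. Applied to one family, this gives $v_j=\int E\langle F_j(c)\rangle\,dc$, and the proof of Theorem 2 applies as well.

Finally, apply $V^*=U$ to a bandit of type $x$ together with one that always pays $c$. The optimal value is

$$\frac c{1-\beta}+\int_c^\infty E\langle S_x(c')\rangle\,dc' .$$

This exceeds $c/(1-\beta)$ exactly when $c<\gamma(x)$, which identifies $\gamma(x)$ as the fair charge. □

For $T=0$, Theorem 5 is the index theorem of Whittle (1981) and Weiss (1988), in the case of finitely many types and plays of unit duration.

## 9. Conclusion

The optimality of the Gittins policy is the case $T=0$ of an exact worst-case law for arbitrary arrivals. The worst ratio grows linearly with the length of the arrival period, measured in units of $1/(1-\beta)$, and for stationary arrivals it is $1+\beta$. We have not shown that the constant $1.466$ in Theorems 2 and 4 is best possible. The best constant in Theorem 2 lies between $1+1/e$ and $1.466$, and its exact value remains open.

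## REFERENCES

BERTSIMAS, D. and NIÑO-MORA, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **21** 257–306.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, ed.) 241–266. North-Holland, Amsterdam.

HONG, Y. and SCULLY, Z. (2024). Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.

JAMALABADI, S. and SCHWIEGELSHOHN, U. (2023). WSRPT is 1.2259-competitive for weighted completion time scheduling. arXiv:2307.07739.

LAI, T. L. and YING, Z. (1988). Open bandit processes and optimal scheduling of queueing networks. *Adv. in Appl. Probab.* **20** 447–472.

MEGOW, N. and VREDEVELD, T. (2014). A tight 2-approximation for preemptive stochastic scheduling. *Math. Oper. Res.* **39** 1297–1310.

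SCULLY, Z., GROSOF, I. and HARCHOL-BALTER, M. (2020). The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* **4** (3), Article 43.

VARAIYA, P., WALRAND, J. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automat. Control* **30** 426–439.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

WEISS, G. (1988). Branching bandit processes. *Probab. Engrg. Inform. Sci.* **2** 269–278.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.

WHITTLE, P. (1981). Arm-acquiring bandits. *Ann. Probab.* **9** 284–292.
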